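\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Proj}{\Pi_{\mathcal{P}}}
\newcommand{\HS}{\partial_{HS}\Pi_{\mathcal{P}}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{\bf A short proof that the HS-Jacobian of a polyhedral projection is conservative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A projection layer makes the output of a neural network satisfy linear constraints exactly. The projection is nonsmooth, so backpropagation needs a substitute for its Jacobian that obeys a chain rule. Yang, Gu and Yuan showed that the HS-Jacobian is such a substitute: it is a semi-algebraic conservative mapping for the projection onto any nonempty polyhedral set. Their proof combines the Tarski--Seidenberg theorem, a sensitivity lemma of Han and Sun, and the equivalence of semismoothness and conservativity for semi-algebraic mappings. We prove the same theorem in about a page with none of these tools. Solving one linear system shows that the graph of the HS-Jacobian is a finite union of polyhedra. Along a curve, a wrong derivative in the chain rule is a simple zero of one of finitely many functions, and simple zeros are isolated. The same reasoning shows that the chain rule holds at all but countably many of the times at which an arbitrary curve is differentiable.
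\end{abstract}

\noindent\textbf{Keywords:} polyhedral projection, HS-Jacobian, conservative mapping, nonsmooth automatic differentiation

\section{Introduction}

Portfolio weights, matching scores and doubly stochastic mixing matrices are all network outputs that must lie in a polyhedral set
\begin{equation}
\label{eq:P}
\cP:=\{y\in\R^n \mid Ay\le a,\ By=b\}.
\end{equation}
Throughout, $A\in\R^{m\times n}$, $a\in\R^m$, $B\in\R^{l\times n}$ and $b\in\R^l$, the rows of $B$ are linearly independent, and $\cP\neq\varnothing$. One way to enforce the constraints is to pass the output through the projection
\begin{equation*}
\Proj(x):=\underset{y\in\cP}{\arg\min}\ \tfrac12\|y-x\|_2^2 .
\end{equation*}

To train such a network within the framework of Bolte and Pauwels \cite{BP21}, one needs a conservative mapping for $\Proj$, that is, a generalized Jacobian with closed graph that satisfies the chain rule along absolutely continuous curves. The HS-Jacobian of Han and Sun \cite{HS97} is an attractive candidate, since one of its elements can be computed from the active constraints alone \cite{LST20}. The main theorem of Yang, Gu and Yuan \cite[Theorem 2]{YGY26} states that it is semi-algebraic and conservative. From this they deduce that Adam converges for networks with projection layers.

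Earlier work offers two routes to this theorem. The first, taken in \cite{YGY26}, goes through semismoothness. The Tarski--Seidenberg theorem gives semi-algebraicity, and \cite[Lemma 2.1]{HS97} gives a closed graph and semismoothness. A theorem of Davis and Drusvyatskiy \cite[Theorem 3.5]{DD22}, which rests on semi-algebraic partitions into smooth manifolds, then converts semismoothness into conservativity. For this last step one could also use the measure-theoretic argument of Bolte, Le and Pauwels \cite[Proposition 6.2]{BLP23}.

The second route goes through general chain rules for piecewise smooth functions. Bolte and Pauwels \cite[Theorem 3]{BP20} prove such a rule for pieces built from arithmetic operations, exponentials and logarithms. Traor\'e \cite[Theorem 3.2]{T26} allows arbitrary $C^1$ pieces, and his argument is the closest to ours. He applies Stampacchia's lemma on derivatives over zero sets \cite[Chapter II, Lemma A.4]{KS80} twice: once to obtain the chain rule of Murat and Trombetti \cite{MT03} for a Borel partition, and once to compare adjacent pieces. To use either theorem here, one must still match the elements of the HS-Jacobian with active pieces and prove that its graph is closed and semi-algebraic.

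In this paper, we derive every part of the theorem from one linear system and the definition of the derivative. The ingredients are familiar, and we claim only their assembly into a direct proof. The decomposition of the graph by index sets is from \cite{YGY26}. Solving the linear system is the critical-region computation of parametric quadratic programming \cite{BMDP02}. Subtracting an active piece and differentiating on the zero set of the difference is the idea of \cite{MT03,T26}. We use it once, without a partition, and in its folklore one-variable form: simple zeros are isolated.

Our contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorem 2]{YGY26} under its original hypotheses. The proof uses no quantifier elimination, stratification, semismoothness or nonsmooth chain rule. Its only inputs are the Karush--Kuhn--Tucker (KKT) conditions, the Lipschitz continuity of $\Proj$, and the almost everywhere differentiability of absolutely continuous curves.
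\item We sharpen the chain rule. For an arbitrary curve, it fails at no more than countably many of the times at which the curve is differentiable, and ``countably'' cannot be replaced by ``finitely''.
\end{enumerate}

Section \ref{sec:HS} defines the HS-Jacobian and states these results. Section \ref{sec:train} recalls the consequence for training, and section \ref{sec:conc} concludes. Proofs are in the appendices, with the main one in section \ref{app:main}.

\section{The HS-Jacobian of a polyhedral projection}
\label{sec:HS}

In this section, we recall the definition of the HS-Jacobian, attach an affine map and a polyhedron to each of its index sets, and state the main theorem.

\subsection{The definition of the HS-Jacobian}

A vector $y$ equals $\Proj(x)$ if and only if some $(\lambda,\mu)\in\R^m\times\R^l$ satisfies the KKT conditions
\begin{equation}
\label{eq:KKT}
y=x-A^\top\lambda-B^\top\mu,\qquad y\in\cP,\qquad \lambda\ge0,\qquad \lambda^\top(Ay-a)=0 .
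\end{equation}
Let $M(x)$ be the set of these multipliers. Write $I(x):=\{i\mid A_i\Proj(x)=a_i\}$ and $\supp(\lambda):=\{i\mid\lambda_i>0\}$. A subscript on $A$, $a$ or $\lambda$ selects rows. For $K\subseteq\{1,\dots,m\}$, put $H_K:=[A_K^\top\ B^\top]$, and let $\cK$ be the finite family of those $K$ for which $H_K$ has full column rank. Define
\begin{equation*}
\cE(x):=\{K\in\cK\mid \supp(\lambda)\subseteq K\subseteq I(x)\text{ for some }(\lambda,\mu)\in M(x)\}.
\end{equation*}
This family is nonempty \cite{HS97}; section \ref{app:nonempty} recalls the reason. The HS-Jacobian is
\begin{equation*}
\HS(x):=\{J_K\mid K\in\cE(x)\},\qquad J_K:=I_n-H_K(H_K^\top H_K)^{-1}H_K^\top .
\end{equation*}
If $H_K$ has no columns, the terms containing it are omitted, so that $J_K=I_n$.

\subsection{The polyhedron of an index set}

Fix $K\in\cK$ and let $c_K$ be the column vector $(a_K,b)$. Treating the constraints in $K$ as equalities and dropping the other inequalities turns \eqref{eq:KKT} into the linear system
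\begin{equation}
\label{eq:linear}
y=x-H_Kw,\qquad H_K^\top y=c_K
\end{equation}
in the unknowns $(y,w)$. Substituting the first equation into the second shows that its unique solution is
\begin{equation}
\label{eq:solution}
\begin{aligned}
w^K(x)&:=(H_K^\top H_K)^{-1}(H_K^\top x-c_K),\\
y^K(x)&:=x-H_Kw^K(x)=J_Kx+y^K(0).
\end{aligned}
\end{equation}
Split $w^K=(\lambda^K,\mu^K)$ according to the two blocks of $H_K$. All these maps are affine in $x$, so
\begin{equation*}
S_K:=\{x\in\R^n\mid \lambda^K(x)\ge0,\ Ay^K(x)\le a\}
\end{equation*}
is a closed polyhedron. It may be empty or have empty interior.

\subsection{The conservativity of the HS-Jacobian}

\begin{definition}[\cite{BP21}]
Let $f:\R^n\to\R^d$ be locally Lipschitz. A set-valued mapping $D:\R^n\rightrightarrows\R^{d\times n}$ with closed graph and nonempty compact values is conservative for $f$ if, along every absolutely continuous curve $\gamma:[0,1]\to\R^n$, the chain rule
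\begin{equation}
\label{eq:chain}
(f\circ\gamma)'(t)=J\gamma'(t)\quad\text{for all }J\in D(\gamma(t))
\end{equation}
holds for almost every $t$. When $d=1$, $D$ is called a conservative field.
\end{definition}

The main theorem is \cite[Theorem 2]{YGY26}, with the graph made explicit. It assumes no constraint qualification, and $\cP$ may be unbounded.

\begin{theorem}
\label{thm:main}
The graph of the HS-Jacobian is the finite union of polyhedra
\begin{equation}
\label{eq:graph}
\mathrm{graph}(\HS)=\bigcup_{K\in\cK}S_K\times\{J_K\}.
\end{equation}
The mapping $\HS$ is semi-algebraic, and it is conservative for $\Proj$.
\end{theorem}

The proof is in section \ref{app:main}. It shows that $K\in\cE(x)$ exactly when $x\in S_K$, and that $\Proj=y^K$ on $S_K$. A time at which $J_K$ gives the wrong derivative is therefore a simple zero of $(\Proj-y^K)\circ\gamma$.

\subsection{The exceptional times of the chain rule}

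The same reasoning gives a statement that involves no measure. It is proved in section \ref{app:count} and is not needed for Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:count}
For every map $\gamma:[0,1]\to\R^n$ there is a countable set $Z$ with the following property. If $\gamma$ is differentiable at $t\in(0,1)\setminus Z$, then so is $\Proj\circ\gamma$, and \eqref{eq:chain} holds at $t$ with $f=\Proj$ and $D=\HS$.
\end{proposition}

\begin{example}
Describe $\cP=\{0\}\subset\R$ by $y\le0$ and $-y\le0$. Then $\Proj\equiv0$, while $\cE(0)=\{\varnothing,\{1\},\{2\}\}$ and $\HS(0)=\{0,1\}$. Take the $C^1$ curve $\gamma(t)=t^3\sin(1/t)$ with $\gamma(0)=0$. At $t=1/(k\pi)$, $k\ge1$, we have $\gamma(t)=0$ and $\gamma'(t)\neq0$, so \eqref{eq:chain} fails for $J=1$. Thus $Z$ may have to be infinite. The example also shows that the HS-Jacobian need not lie in the Clarke Jacobian, which here is $\{0\}$.
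\end{example}

\section{The consequence for training linearly constrained networks}
\label{sec:train}

In this section, we record that Theorem \ref{thm:main} supplies everything that the convergence result of \cite{YGY26} needs from the projection layer. The deduction is that of \cite{YGY26}, and we claim no further simplification of it.

\subsection{Backpropagation with the HS-Jacobian}

Let $\varphi_1,\dots,\varphi_N:\R^p\to\R$ be the losses of $N$ training samples, as functions of the parameters $\theta$. Each is computed by a program that starts from $(z_1,\dots,z_p)=\theta$, sets $z_k=\phi_k(z_{\mathrm{parents}(k)})$ for $k=p+1,\dots,q$ with $\mathrm{parents}(k)\subseteq\{1,\dots,k-1\}$, and returns $z_q$. Each elementary function $\phi_k$ comes with a set-valued derivative $D_k$. ``Definable'' refers to the o-minimal structure $\R_{\exp}$, which contains all semi-algebraic sets.

\begin{assumption}
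\label{as:net}
Every $\phi_k$ is locally Lipschitz and definable. If $\phi_k$ is the $i$th coordinate of a projection onto a set of the form \eqref{eq:P}, then $D_k(x)$ consists of the $i$th rows of the matrices in $\HS(x)$. Otherwise $D_k$ is the Clarke subdifferential of $\phi_k$.
\end{assumption}

Backpropagation starts from $g=(0,\dots,0,1)\in\R^q$. For $k=q,\dots,p+1$, it picks $d_k\in D_k(z_{\mathrm{parents}(k)})$ and adds $g_kd_{ki}$ to $g_i$ for each parent $i$ of $k$. Let $\cD_j(\theta)$ be the set of all possible outputs $(g_1,\dots,g_p)$ for sample $j$, and put
\begin{equation}
\label{eq:avg}
\varphi:=\frac1N\sum_{j=1}^N\varphi_j,\qquad
\cD_\varphi(\theta):=\frac1N\,\mathrm{conv}\Big(\sum_{j=1}^N\cD_j(\theta)\Big).
\end{equation}

\subsection{The convergence of Adam}

Fix $\tau_1,\tau_2,\varepsilon>0$, initial vectors $\theta_0,m_0,v_0$, and selections $\chi_j(\theta)\in\cD_j(\theta)$. Draw $j_0,j_1,\dots$ independently and uniformly from $\{1,\dots,N\}$. With $g_t=\chi_{j_t}(\theta_t)$ and entrywise operations, Adam is the iteration
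\begin{equation}
\label{eq:adam}
\begin{aligned}
m_{t+1}&=(1-\tau_1\eta_t)m_t+\tau_1\eta_tg_t,\\
v_{t+1}&=(1-\tau_2\eta_t)v_t+\tau_2\eta_t\,g_t\odot g_t,\\
\theta_{t+1}&=\theta_t-\eta_t(\rho_{v,t+1}|v_{t+1}|+\varepsilon)^{-1/2}\odot\rho_{m,t+1}m_{t+1}.
\end{aligned}
\end{equation}

\begin{assumption}
\label{as:adam}
The selections $\chi_j$ are measurable, and the sets $\cD_j(\theta)$ are bounded uniformly in $j$ and $\theta$. The sequence $\{\theta_t\}$ is bounded with probability one. Moreover, $\eta_t>0$, $\sum_t\eta_t=\infty$, $\eta_t\log t\to0$, $\rho_{m,t}\to1$, $\rho_{v,t}\to1$ and $\tau_2\le4\tau_1$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3]{YGY26}}]
\label{thm:adam}
Under Assumptions \ref{as:net} and \ref{as:adam}, with probability one, $\{\varphi(\theta_t)\}$ converges and every cluster point $\bar\theta$ of $\{\theta_t\}$ satisfies $0\in\cD_\varphi(\bar\theta)$.
\end{theorem}

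Section \ref{app:adam} derives this from Theorem \ref{thm:main} and the general theory of \cite{BP21,XHLT24}.

\section{Conclusion and discussion}
\label{sec:conc}

The HS-Jacobian is conservative because each of its finitely many matrices is the linear part of an affine map that agrees with the projection wherever that matrix is used. Its graph is closed and semi-algebraic because each index set is admissible on an explicit polyhedron. Degenerate constraints may make these polyhedra overlap or lose dimension, and the proof is unaffected. The count of simple zeros does not require the pieces to be affine. For more general constraints with finitely many smooth pieces, the work would lie in proving Lipschitz continuity of the solution mapping and closedness of the graph.

\appendix

\section{Preliminaries}

\subsection{Standard facts}

A set is semi-algebraic if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities. A set-valued mapping is semi-algebraic if its graph is. ``Countable'' includes finite.

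The proof of Theorem \ref{thm:main} uses three textbook facts.
\begin{enumerate}
\item The KKT conditions \eqref{eq:KKT} are necessary and sufficient, because the objective is convex and the constraints are linear.
\item The projection onto a nonempty closed convex set is $1$-Lipschitz. Hence it maps absolutely continuous curves to absolutely continuous curves.
\item An absolutely continuous curve is differentiable almost everywhere.
\end{enumerate}

\subsection{Nonemptiness of the HS-Jacobian}
\label{app:nonempty}

This is the usual argument of Carath\'eodory. Choose $(\lambda,\mu)\in M(x)$ with $K:=\supp(\lambda)$ as small as possible. Complementarity gives $K\subseteq I(x)$. If $K\notin\cK$, then $A^\top\alpha+B^\top\beta=0$ for some $(\alpha,\beta)\ne0$ with $\alpha$ vanishing outside $K$. The rows of $B$ are independent, so $\alpha\neq0$, and after a change of sign some $\alpha_i$ is positive. For $s:=\min\{\lambda_i/\alpha_i\mid\alpha_i>0\}$, the pair $(\lambda-s\alpha,\mu-s\beta)$ lies in $M(x)$ and $\supp(\lambda-s\alpha)\subsetneq K$, a contradiction. Hence $K\in\cE(x)$.

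\section{Details of Theorem \ref{thm:main}}
\label{app:main}

\subsection{Supporting lemmas}

\begin{lemma}
\label{lem:cell}
Let $K\in\cK$. Then $K\in\cE(x)$ if and only if $x\in S_K$, and in that case $\Proj(x)=y^K(x)$.
\end{lemma}

\begin{proof}
Let $K\in\cE(x)$, and take $(\lambda,\mu)\in M(x)$ with $\supp(\lambda)\subseteq K\subseteq I(x)$. By these two inclusions, $y=\Proj(x)$ and $w=(\lambda_K,\mu)$ solve \eqref{eq:linear}. By uniqueness, $y^K(x)=\Proj(x)\in\cP$ and $\lambda^K(x)=\lambda_K\ge0$. Thus $x\in S_K$.

Conversely, let $x\in S_K$, and extend $\lambda^K(x)$ by zeros to $\lambda\in\R^m$. By \eqref{eq:linear} and the inequalities defining $S_K$, the triple $(y^K(x),\lambda,\mu^K(x))$ satisfies \eqref{eq:KKT}, and $A_Ky^K(x)=a_K$. Hence $y^K(x)=\Proj(x)$ and $\supp(\lambda)\subseteq K\subseteq I(x)$, so $K\in\cE(x)$.
\end{proof}

Call $t\in(0,1)$ a \emph{simple zero} of $r:[0,1]\to\R^n$ if $r(t)=0$ and $r'(t)$ exists and is nonzero.

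\begin{lemma}
\label{lem:zeros}
Every function $r:[0,1]\to\R^n$ has only countably many simple zeros.
\end{lemma}

\begin{proof}
At a simple zero $t$, we have $r(s)=(s-t)(r'(t)+o(1))\ne0$ for all $s\ne t$ near $t$. So $t$ is the only zero of $r$ in some interval with rational endpoints, and there are countably many such intervals.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}

\begin{proof}
Lemma \ref{lem:cell} gives \eqref{eq:graph}, and a finite union of closed polyhedra is closed and semi-algebraic. The values of $\HS$ are finite, hence compact, and they are nonempty by section \ref{app:nonempty}.

Let $\gamma$ be absolutely continuous. Both $\gamma$ and $\Proj\circ\gamma$ are differentiable at almost every $t\in(0,1)$. Suppose that the chain rule fails at such a $t$ for the matrix $J_K$, where $K\in\cE(\gamma(t))$. By Lemma \ref{lem:cell} and \eqref{eq:solution}, the function $r_K:=(\Proj-y^K)\circ\gamma$ satisfies
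\begin{equation*}
r_K(t)=0,\qquad r_K'(t)=(\Proj\circ\gamma)'(t)-J_K\gamma'(t)\neq0 .
\end{equation*}
So $t$ is a simple zero of one of the finitely many functions $r_K$, $K\in\cK$. By Lemma \ref{lem:zeros}, these times form a countable set. Hence \eqref{eq:chain} holds for almost every $t$.
\end{proof}

\section{Details of Proposition \ref{prop:count}}
\label{app:count}

We compare the pieces in pairs, as in the proof of \cite[Theorem 3.2]{T26}.

\begin{proof}
Let $Z$ be the set of simple zeros of the functions $(y^K-y^L)\circ\gamma$, $K,L\in\cK$. It is countable by Lemma \ref{lem:zeros}. Let $\gamma$ be differentiable at $t\in(0,1)\setminus Z$, and put $x:=\gamma(t)$. For $K,L\in\cE(x)$, Lemma \ref{lem:cell} gives $y^K(x)=y^L(x)=\Proj(x)$. Since $t\notin Z$, it follows that $J_K\gamma'(t)=J_L\gamma'(t)$. Call this common vector $u$.

The finitely many closed sets $S_K$ with $K\in\cK\setminus\cE(x)$ do not contain $x$, and $\gamma$ is continuous at $t$. Hence $\varnothing\ne\cE(\gamma(s))\subseteq\cE(x)$ for all $s$ near $t$. For each such $s\neq t$, there is therefore some $K\in\cE(x)$ with
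\begin{equation*}
\frac{\Proj(\gamma(s))-\Proj(x)}{s-t}=\frac{y^K(\gamma(s))-y^K(x)}{s-t}=J_K\,\frac{\gamma(s)-\gamma(t)}{s-t}.
\end{equation*}
For each of the finitely many $K\in\cE(x)$, the right-hand side tends to $u$ as $s\to t$. Thus $(\Proj\circ\gamma)'(t)$ exists and equals $u$.
\end{proof}

\section{Details of Theorem \ref{thm:adam}}
\label{app:adam}

\subsection{Supporting results}

The following published results are used in this section only.
\begin{enumerate}
\item[(a)] The Clarke subdifferential of a definable locally Lipschitz function is a definable conservative field for it; see \cite{BDLS07} and \cite[Proposition 2]{BP21}.
\item[(b)] If every $D_k$ is a conservative field for $\phi_k$, then the outputs of backpropagation form a conservative field for the function computed by the program \cite[Theorem 8]{BP21}. A sum of conservative fields is conservative for the sum of the functions, and taking pointwise convex hulls preserves conservativity \cite[Corollary 4 and Remark 3(e)]{BP21}.
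\item[(c)] If $D$ is a definable conservative field for a definable function $f$, then $\{f(\theta)\mid0\in D(\theta)\}$ is finite \cite[Theorem 5]{BP21}.
\item[(d)] Let $\cD_j$ be a definable conservative field for a definable function $\varphi_j$, $j=1,\dots,N$, and define $\varphi$ and $\cD_\varphi$ by \eqref{eq:avg}. Suppose that $\{\varphi(\theta)\mid0\in\cD_\varphi(\theta)\}$ has empty interior and that Assumption \ref{as:adam} holds for the iteration \eqref{eq:adam}. Then, with probability one, $\{\varphi(\theta_t)\}$ converges and $0\in\cD_\varphi(\bar\theta)$ at every cluster point $\bar\theta$. This is \cite[Corollary 1]{XHLT24} for the uniform distribution on a finite set.
\end{enumerate}

\subsection{The proof of Theorem \ref{thm:adam}}

\begin{proof}
Suppose that $\phi_k$ is the $i$th coordinate of a projection. By \eqref{eq:graph}, the graph of $D_k$ is $\bigcup_{K\in\cK}S_K\times\{e_i^\top J_K\}$, where $e_i$ is the $i$th unit vector. This set is closed and semi-algebraic. The values of $D_k$ are nonempty and finite, and its chain rule is the $i$th coordinate of the one in Theorem \ref{thm:main}. Together with (a), this shows that every $D_k$ is a definable conservative field.

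By (b), $\cD_j$ is conservative for $\varphi_j$ and $\cD_\varphi$ is conservative for $\varphi$. These functions and fields are definable, since their graphs are given by first-order formulas in the graphs of the $\phi_k$ and $D_k$. For the convex hull, Carath\'eodory's theorem allows the formula to use only $p+1$ points. By (c), the set $\{\varphi(\theta)\mid0\in\cD_\varphi(\theta)\}$ is finite, so (d) applies.
\end{proof}

\end{document}
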